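# LIMIT LAWS FOR EMPIRICAL ESTIMATES IN STOCHASTIC PROGRAMS WITH SECOND ORDER DOMINANCE CONSTRAINTS AND REGULARLY VARYING TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical optimal value of a stochastic program whose second order dominance constraint is imposed on the whole real line. The sample is independent, the tails are regularly varying with index $\nu>1$, and the optimal solution is unique and differs from the benchmark in its mean and in its extreme losses. Given a first order expansion of the value under perturbations of the constraint, we find the limit law of the normalized error, for finite and for infinite variance. The law is defective: the error tends to zero only on an event defined by a Poisson process. We determine when this event has probability zero or one.

For portfolios of independent stable returns with $1<\nu<2$ we prove the required expansion. If the returns are symmetric and the constraint is binding, the error on the event has the exact order $N^{-(\nu-1)/\nu^2}$.

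*Mathematics Subject Classification.* Primary 90C15; secondary 60F05, 60G70.

*Key words and phrases.* Stochastic dominance constraints; empirical estimates; heavy tails; stable distributions; Poisson process; crossing.

## 1. Introduction

Let $\xi$ be an $s$-dimensional random vector on $(\Omega,\mathcal S,P)$ with distribution function $F$. Consider a compact set $X\subset\mathbb R^n$, a cost $g_0(x,\xi)$, an outcome $g(x,\xi)$ and a benchmark $Y(\xi)$. Put
$$h_{x,u}(z)=(u-g(x,z))^+-(u-Y(z))^+,\qquad G(x,u)=\mathsf Eh_{x,u}(\xi),\qquad f(x)=\mathsf Eg_0(x,\xi),$$
and $X_F^\varepsilon=\{x\in X:G(x,u)\le\varepsilon\text{ for all }u\in\mathbb R\}$. The problem with a second order stochastic dominance constraint is to find
$$\varphi=\inf\{f(x):x\in X_F^0\}.\tag{1}$$
Replacing $F$ by the empirical distribution function $F^N$ gives $f_N$, $G_N$ and the estimate $\varphi_N$, where $\inf\emptyset=+\infty$.

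The main theorem of Kaňková and Omelchenko [9, Theorem 5] assumes a finite moment of order $r>2$ and states that
$$P\{N^\gamma|\varphi_N-\varphi|>t\}\to0,\qquad t>0,\tag{2}$$
for $0<\gamma<1/2-1/r$. This excludes the non-Gaussian stable laws, which are the chief interest of [9]. The theorem also requires $X_F^\varepsilon$ to be nonempty and Lipschitz in $\varepsilon\in[-\varepsilon_0,\varepsilon_0]$. That hypothesis cannot hold: $G(x,u)\to0$ as $u\to-\infty$, so $X_F^\varepsilon=\emptyset$ for $\varepsilon<0$.

This failure of Slater's condition is well known [6]. It is usually avoided by restricting $u$ to a compact interval or by modifying the constraints otherwise (see, e.g., [7], [10], [12]). The result closest to ours is the limit theorem of Dentcheva and Römisch [5]. It has the normalization $\sqrt N$ and concerns convex problems on a compact interval under a Slater condition. For deterministic constraint sets see [14], and for stochastic gradient methods with infinite variance see [3]. We know of no limit law for the normalized error in Problem (1) itself with heavy tails.

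We prove such a law for regularly varying tails of every index $\nu>1$, assuming a unique nondegenerate solution and a first order expansion of the perturbed value. Under these assumptions the results are as follows.

- If the expansion has finite coefficients, the probability in (2) converges to $1-p$ for $0<\gamma<\theta\min(1/2,1-1/\nu)$. Here $p$ is the probability of an explicit Poisson event, and $\theta\le1$ is the order of the expansion. At the critical normalization we identify the limit law (Theorem 1).
- If the solution and the benchmark have asymptotically equal left tails, then $p>0$ exactly when $\nu<2$. Otherwise $p>0$ for every $\nu$ (Proposition 1).
- In the stable portfolio problem of [9], $0<p<1$, and both $\theta=1$ and $\theta=1/\nu$ occur (Theorem 4).

Several tools are borrowed. The comparison with a perturbed deterministic problem follows Shapiro [18] and [5]. The joint treatment of sums and extremes is standard [16]. The bound for integrated empirical distribution functions comes from [4]. Pittel [15] used a zero–one law to exclude dominance between random partitions, and we use one in the same way.

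Section 2 contains auxiliary assertions and Section 3 the limit theorem. Section 4 treats two modified estimates and the portfolio problem. Section 5 concludes.

## 2. Definitions and Auxiliary Assertions

We introduce the following assumptions.

**A.1** The sample $\xi^1,\xi^2,\dots$ is independent with distribution $F$. The functions $g_0,g,Y$ are Borel. There is a Borel function $\Lambda\ge1$ such that $|g_0(x,z)|,|g(x,z)|,|Y(z)|\le\Lambda(z)$, and $g_0(\cdot,z)$, $g(\cdot,z)$ are $\Lambda(z)$-Lipschitz on $X$.

**A.2** Problem (1) has a unique solution $x^*$, and $\Delta:=\mathsf Eg(x^*,\xi)-\mathsf EY(\xi)>0$.

**A.3** Put $A=(-g(x^*,\xi))^+$, $B=(-Y(\xi))^+$ and $C=g_0(x^*,\xi)$. The function $H(t)=P\{B>t\}$ is regularly varying with index $-\nu<-1$, and $P\{\Lambda(\xi)>t\}=O(H(t))$. There is a measure $\mu$ on the points $\zeta=(a,b,c)\in\mathbb R^3\setminus\{0\}$ such that
$$P\{(A,B,C)/t\in\cdot\,\}/H(t)\to\mu,\qquad t\to\infty,$$
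on $\mu$-continuity sets bounded away from $0$. Moreover, $\mu\{a=b>0\}=0$.

Assumptions A.1–A.3 are in force until Section 4.2, where they are verified. Neither convexity nor a density is required. The letter $K$ denotes constants that may change from line to line.

The measure $\mu$ is homogeneous of degree $-\nu$, so it is a mixture of the measures $t^{-\nu-1}dt$ on rays. We have $\mu\{b>v\}=v^{-\nu}$ and $\mu\{a>v\}=\rho v^{-\nu}$, where
$$\rho=\lim_{t\to\infty}P\{A>t\}/P\{B>t\}.$$
Choose $t_N$ with $NH(t_N)\to1$. Karamata's theorem [2] gives
$$Q(t):=\mathsf E(B-t)^+\sim\frac{tH(t)}{\nu-1},\qquad \mathsf E\Lambda^r1_{\{\Lambda>t\}}=O(t^rH(t))\quad(0<r<\nu).\tag{3}$$

**Lemma 1.**

1. *We have $\rho\le1$, and $G(x,-t)/Q(t)\to\rho-1$ as $x\to x^*$, $t\to\infty$.*
2. *There are $M,\delta>0$ and a set $U$, the intersection of $X$ with a closed ball around $x^*$, such that for $x\in U$ and $t\ge M$*
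$$G(x,t)\le-\delta,\qquad\text{and, if }\rho<1,\quad G(x,-t)\le-\delta Q(t).\tag{4}$$
3. *If $x_N\in X$, $\limsup f(x_N)\le\varphi$ and $\limsup G(x_N,u)\le0$ for every $u$, then $x_N\to x^*$.*

*Proof.* Integration of the tails gives $0\ge G(x^*,-t)=(\rho-1+o(1))Q(t)$. By (3),
$$|G(x,-t)-G(x^*,-t)|\le\|x-x^*\|\,\mathsf E\Lambda1_{\{\Lambda>t\}}\le K\|x-x^*\|Q(t).$$
Furthermore, $G(x^*,t)\to-\Delta$ as $t\to\infty$, and $G$ is Lipschitz in $x$ uniformly in $u$. This proves 1 and 2. In 3, every cluster point solves (1). □

Let $\Pi$ be a Poisson process with intensity $\mu$. Define
$$d_v(\zeta)=(b-v)^+-(a-v)^+,\qquad D(v)=\sum_{\zeta\in\Pi}d_v(\zeta),\quad v>0,$$
$$\mathcal D=\{D(v)\ge0\text{ for all }v>0\},\qquad p=P(\mathcal D).$$
The event $\mathcal D$ is the limiting form of the dominance constraint among the largest losses in the sample.

Next we define a rate $\varepsilon_N$, a random variable $V$ and a random function $W\in C[-M,M]$. In the first two cases $W$ is constant in $u$.

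**(I)** If $\nu<2$, let $\varepsilon_N=t_N/N$ and
$$(V,W)=\lim_{\eta\downarrow0}\int_{\|\zeta\|>\eta}(c,\,b-a)\,d(\Pi-\mu).$$
This is a $\nu$-stable vector built from the same process as $\mathcal D$.

**(II)** If $\nu=2$ and $\mathsf EB^2=\infty$, put $\ell(t)=\mathsf E\min(B,t)^2$ and, for large $N$, let $\varepsilon_N>0$ solve $\ell(N\varepsilon_N)=N\varepsilon_N^2$. Let $(V,W)$ be centered Gaussian and independent of $\Pi$, with
$$\operatorname{Var}(\alpha V+\alpha'W)=\mu\{|\alpha c+\alpha'(b-a)|>1\}.$$
The right side is a quadratic form by homogeneity.

**(III)** If $\mathsf EB^2<\infty$, let $\varepsilon_N=N^{-1/2}$. Let $(V,W(u))$ be centered Gaussian and independent of $\Pi$, with the covariances of $(C,-h_{x^*,u}(\xi))$.

In all cases $\varepsilon_N=N^{-\gamma_0+o(1)}$, where
$$\gamma_0=\min(1/2,\,1-1/\nu).$$
In (I) and (II) the variable $W$ has a density, because $\mu\{a\ne b\}>0$. In (II) and (III) we have $t^2H(t)=o(\ell(t))$, so $NH(N\varepsilon_N)\to0$ and $t_N=o(N\varepsilon_N)$.

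Write $Z_N=G_N-G$, $e_N=f_N-f$ and $\Lambda_i=\Lambda(\xi^i)$. For $0<\eta\le1$ put
$$\begin{aligned}
\Gamma_N&=\sup_{x,u}|Z_N(x,u)|+\sup_x|e_N(x)|,\\
R_N(\eta)&=\varepsilon_N^{-1}\sup_{\|x-x^*\|\le\eta,\ u}\big(|Z_N(x,u)-Z_N(x^*,u)|+|e_N(x)-e_N(x^*)|\big),\\
S_N(\eta)&=\sup_{x,\ M\le t\le\eta t_N}|Z_N(x,-t)|/Q(t),\\
T_N(\eta)&=\varepsilon_N^{-1}\sup_{0\le t\le\eta t_N}|Z_N(x^*,-t)-Z_N(x^*,0)|\quad\text{in case (I)},\\
L_N(\eta)&=t_N^{-1}\sum_{i\le N}\Lambda_i1_{\{\Lambda_i>\eta t_N\}}.
\end{aligned}$$
Set $T_N=0$ in the other cases. The suprema are measurable by continuity, and so is $\varphi_N=\sup_{k\in\mathbb N}\min_X(f_N+k\sup_uG_N)$.

**Lemma 2.** *We have $\mathsf E\Gamma_N=O(\varepsilon_N)$, $\mathsf EL_N(\eta)=O(1)$ for each $\eta$, and*
$$\lim_{\eta\downarrow0}\limsup_N\mathsf E[R_N(\eta)+S_N(\eta)+T_N(\eta)]=0.$$

*Proof.* The assertion about $L_N$ follows from (3).

Let a class $\mathcal K$ have an integrable envelope $\Lambda'$. Suppose that its covering numbers in the empirical $L_2$ norm, at radius $\tau\|\Lambda'\|$, are at most $K\tau^{-n-2}$ for $0<\tau<1$. Symmetrization and Dudley's bound, applied conditionally on the sample [19, Lemma 2.3.1, Corollary 2.2.8], give
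$$\mathsf E\sup_{k\in\mathcal K}|\mathsf E_{F^N}k-\mathsf E_Fk|\le\frac KN\,\mathsf E\Big(\sum_{i\le N}\Lambda'(\xi^i)^2\Big)^{1/2}.\tag{5}$$
We apply (5) to three kinds of classes:

- $\{h_{x,u}\}$ and $\{g_0(x,\cdot)\}$, with $\Lambda'=K\Lambda$;
- their increments between $x^*$ and $x$, for $\|x-x^*\|\le\eta$, with $\Lambda'=\eta\Lambda$;
- $\{h_{x,u}:u\le-t\}$, with $\Lambda'=K\Lambda1_{\{\Lambda>t\}}$.

By A.1, a net of $K\tau^{-n}$ points suffices for the variable $x$. For fixed $x$, the functions that depend on $u$ have the form $k_u=(u-\phi_1)^+-(u-\phi_2)^+$. At each point $z$, the value $k_u(z)$ has a fixed sign and a modulus nondecreasing in $u$. Hence $\|k_{u'}-k_u\|^2\le\|k_{u'}\|^2-\|k_u\|^2$ for $u<u'$, and $K\tau^{-2}$ values of $u$ suffice. This verifies the covering condition.

Truncation at $t=N\varepsilon_N$ and Karamata's theorem give
$$N^{-1}\mathsf E\Big(\sum\Lambda_i^2\Big)^{1/2}\le\big(N^{-1}\mathsf E\Lambda^21_{\{\Lambda\le t\}}\big)^{1/2}+\mathsf E\Lambda1_{\{\Lambda>t\}}=O(\varepsilon_N).$$
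Thus $\mathsf E\Gamma_N=O(\varepsilon_N)$ and $\mathsf ER_N(\eta)\le K\eta$.

Fix $1<r<\min(\nu,2)$. Bounding the $\ell_2$ norm in (5) by the $\ell_r$ norm and using (3), we obtain for $M/2\le t\le t_N$
$$\mathsf E\sup_{x,\ t\le t'\le2t}\frac{|Z_N(x,-t')|}{Q(t')}\le K(NH(t))^{1/r-1}\le K(t/t_N)^{1-1/r}.$$
The last step uses Potter's bound $H(t)/H(t_N)\ge t_N/(Kt)$, valid since $\nu>1$ [2]. Summing over $t=2^{-j}\eta t_N\ge M/2$, $j\ge1$, gives $\mathsf ES_N(\eta)\le K\eta^{1-1/r}$.

Finally, with $F_g$ and $F_Y$ the distribution functions of $g(x^*,\xi)$ and $Y(\xi)$,
$$Z_N(x^*,u)-Z_N(x^*,0)=\int_0^u\big[(F_g^N-F_g)-(F_Y^N-F_Y)\big](w)\,dw.\tag{6}$$
In case (I), therefore,
$$\mathsf ET_N(\eta)\le K\varepsilon_N^{-1}\int_0^{\eta t_N}(H(t)/N)^{1/2}dt\to K\eta^{1-\nu/2}.\qquad\square$$

**Lemma 3.** *Let $\Pi_N$ be the point process of the $N$ sample values of $(A,B,C)/t_N$, on $\mathbb R^3\setminus\{0\}$. Then*
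$$\big(\Pi_N,\ e_N(x^*)/\varepsilon_N,\ -Z_N(x^*,\cdot)/\varepsilon_N\big)\Rightarrow(\Pi,V,W),\tag{7}$$
*with the last component in $C[-M,M]$.*

*Proof.* Assumption A.3 gives $\Pi_N\Rightarrow\Pi$ [16, Chapter 6]. In (I) and (II), expression (6) is $O_P(N^{-1/2})=o_P(\varepsilon_N)$ uniformly on $[-M,M]$. In these cases it suffices to take $u=0$, where $-h_{x^*,0}=B-A$.

In case (I), the centered sums of $(c,b-a)$ over the points of $\Pi_N$ with $\|\zeta\|>\eta$ converge jointly with $\Pi_N$; their centerings converge by (3). The remaining centered sums have variance with upper limit $O(\eta^{2-\nu})$. Letting $\eta\downarrow0$ proves (7).

In (II) and (III), let $J$ be a centered linear combination of the coordinates under consideration, so that $|J|\le K\Lambda$. In (II), A.3 shows that the truncated second moment of $J$, divided by $\ell(t)$, tends to the prescribed variance. In both cases the classical central limit theorem gives the Gaussian limit. Tightness in (III) follows from Kolmogorov's criterion, since $|h_{x^*,u}-h_{x^*,u'}|\le|u-u'|$.

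It remains to prove independence. If $\phi\ge0$ is continuous and vanishes for $\|\zeta\|\le2\eta$, then
$$N\Big|\mathsf E\big(e^{iJ/(N\varepsilon_N)}-1\big)\big(e^{-\phi((A,B,C)/t_N)}-1\big)\Big|\le\frac K{\varepsilon_N}\mathsf E\Lambda1_{\{\Lambda>\eta t_N\}}=O\Big(\frac{t_N}{N\varepsilon_N}\Big)\to0.$$
Hence the joint characteristic and Laplace functional factorizes in the limit. □

Let $a^*$ and $b^*$ be the largest $a$- and $b$-coordinates of the points of $\Pi$.

**Proposition 1.**

1. *We have $p\le\mu\{b>\max(a,1)\}/\mu\{\max(a,b)>1\}$. Moreover, $p=1$ if and only if $\mu\{a>b\}=0$.*
2. *We have $p=0$ if and only if $\rho=1$ and $\nu\ge2$. If $\nu<2$, then $P(\mathcal D\cap\{W>0\})>0$.*
3. *Almost surely on $\mathcal D$, we have $a^*<b^*$, $D>0$ on $(0,b^*)$, and, if $\rho=1$, $W>0$.*

*Proof.* We use the Mecke formula [11, Theorem 4.1]: for measurable $\phi\ge0$,
$$\mathsf E\sum_{\zeta\in\Pi}\phi(\zeta,\Pi)=\int\mathsf E\phi(\zeta,\Pi\cup\{\zeta\})\,\mu(d\zeta).$$

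*Assertion 1.* The point maximizing $\max(a,b)$ is almost surely unique and has $a\ne b$. On $\mathcal D$ it must have $b>a$, and the probability of this is the stated ratio. The ratio is less than one if $\mu\{a>b\}>0$. If $\mu\{a>b\}=0$, all terms of $D$ are nonnegative.

*Assertion 2.* Write
$$D(v)=\int_v^\infty(n_b(w)-n_a(w))\,dw,$$
where $n_a(w)$ and $n_b(w)$ count the points with $a>w$ and with $b>w$. If $\rho<1$, the strong law for Poisson processes gives $w^\nu(n_b-n_a)\to1-\rho$ as $w\downarrow0$. Thus $D(0+)=+\infty$.

If $\rho=1$ and $\nu<2$, then $\mathsf E|n_b-n_a|\le2w^{-\nu/2}$ is integrable at zero, so $D(0+)$ exists and is finite. The difference $W-D(v)$ is the compensated integral of $\min(b,v)-\min(a,v)$, with variance $O(v^{2-\nu})$. Hence
$$D(0+)=W.\tag{8}$$

In both situations $D$ is almost surely bounded below. Put $m=\sup_v(-D(v))$, increased by $|W|$ if $\nu<2$. Add to $\Pi$ a point with $b>\max(a,a^*)+m$. Its contribution to $D(v)$ exceeds $m$ for $v\le a^*$. For $v>a^*$, both this contribution and $D(v)$ are nonnegative. So the enlarged configuration belongs to $\mathcal D$, and it has $W>0$ if $\nu<2$.

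We have $\mu\{b>a\}>0$, since otherwise $a>b$ almost everywhere on $\{b>0\}$, which would give $\rho>1$. By homogeneity, the points that may be added form a set of positive measure. The Mecke formula, applied to the indicator of $\mathcal D$ or of $\mathcal D\cap\{W>0\}$, proves both positivity assertions.

Now let $\rho=1$ and $\nu\ge2$. Since $\int d_v\,d\mu=0$ and $|d_v|\le|b-a|$,
$$D(v)=\int_{\|\zeta\|\le1}d_v\,d(\Pi-\mu)+O(1)$$
almost surely, uniformly in $v$. As $v\downarrow0$, the variance $\sigma_v^2$ of the integral increases to $\int_{\|\zeta\|\le1}(b-a)^2d\mu=\infty$. The integrands are uniformly bounded, so $D(v)/\sigma_v$ is asymptotically standard normal. Hence the event $\{\liminf_kD(1/k)/\sigma_{1/k}\le-1\}$ has positive probability. It does not depend on the points outside any fixed ball around $0$. By Kolmogorov's zero–one law it has probability one, and $p=0$.

*Assertion 3.* The inequality $a^*<b^*$ was shown above. The assertion about $W$ follows from (8), because $W$ has a density.

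Suppose that $D\ge0$ has a zero in $(0,b^*)$. As $D$ is piecewise linear and positive just below $b^*$, there is a largest such zero. The slope $n_a-n_b$ increases there, so this zero is the $b$-coordinate of a point of $\Pi$. By the Mecke formula, the expected number of points with $0<b<b^*$ and $D(b)=0$ is
$$\int_{b>0}P\{b^*>b,\ D(b)=(a-b)^+\}\,\mu(d\zeta).$$
For fixed $v$, the function $d_v$ is strictly monotone along each ray with $a\ne b$ inside the region $\{\max(a,b)>v\}$. Given that this region contains a specified positive number of points, $D(v)$ is therefore a sum of independent atomless variables. The integrand vanishes. □

## 3. Empirical Estimates

Put $\psi(\varepsilon)=\min\{f(x):x\in X_F^\varepsilon\}$ for $\varepsilon\ge0$. If $\rho<1$, the constraints with $|u|\ge M$ hold throughout $U$. In this case we define, for $w\in C[-M,M]$,
$$\Psi(w)=\inf\{f(x):x\in U,\ G(x,u)\le w(u)\text{ for }|u|\le M\}.$$
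By Lemma 1, $\Psi(\varepsilon)=\psi(\varepsilon)$ for small constants $\varepsilon\ge0$. If $\rho=1$, we put $\Psi=\psi$; only nonnegative constants will then be needed.

The following assumptions take the place of the Lipschitz hypothesis of [9].

**A.4** For some $\theta\in(0,1]$, the limit $\lambda_+=\lim_{\varepsilon\downarrow0}\varepsilon^{-\theta}(\varphi-\psi(\varepsilon))$ exists and is finite. If $\rho<1$, the limit $\lambda_-=\lim_{\varepsilon\downarrow0}\varepsilon^{-\theta}(\Psi(-\varepsilon)-\varphi)$ exists in $[0,\infty]$. If $\rho=1$, put $\lambda_-=0$.

**A.5** We have $\rho<1$, and $\Psi$ is finite and Lipschitz near $0$, with directional derivatives $\Psi'(0;w)$.

**Remark 1.** A.5 implies A.4 with $\theta=1$ and finite $\lambda_\pm$. A.5 holds if $\rho<1$, $X$ is convex, $g_0$ is convex in $x$, $g$ is concave in $x$, and some $\bar x\in X$ has $G(\bar x,u)<0$ for every $u$. Indeed, moving $\bar x$ towards $x^*$, we may suppose $\bar x\in U$. Then $\Psi$ is convex and bounded near $0$.

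**Theorem 1.** *Let A.1–A.3 hold. Convergence in distribution is understood in $[-\infty,\infty]$, and $\infty\cdot0=0$.*

1. *If $\mathsf EB^2=\infty$ and A.4 holds, then*
$$\frac{\varphi_N-\varphi}{\varepsilon_N^\theta}\Rightarrow
\begin{cases}1_{\{\theta=1\}}V-\lambda_+(W^+)^\theta+\lambda_-(W^-)^\theta&\text{on }\mathcal D,\\+\infty&\text{otherwise.}\end{cases}\tag{9}$$
2. *If $\mathsf EB^2<\infty$ and A.5 holds, then*
$$\sqrt N(\varphi_N-\varphi)\Rightarrow
\begin{cases}V+\Psi'(0;W)&\text{on }\mathcal D,\\+\infty&\text{otherwise.}\end{cases}\tag{10}$$
3. *Without A.4 or A.5, $\lim_{t\downarrow0}\limsup_NP\{\varphi_N\le\varphi+t\}\le p$.*

*Proof.* **Step 1: almost sure representation.** It suffices to show that every subsequence has a further subsequence with the stated behaviour. By Lemmas 2 and 3, we may suppose that the triple (7), $\Gamma_N$, and the variables $R_N,S_N,T_N,L_N$ at $\eta=1/k$, $k\in\mathbb N$, converge jointly in law.

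By the extended Skorokhod theorem [8, Corollary 6.12], the samples of the various sizes can be realized on one space, each with its correct law, so that this convergence is almost sure. Then $\Gamma_N\to0$ and each sequence $L_N(\eta)$ is bounded. Fatou's lemma and monotonicity in $\eta$ give
$$\lim_{\eta\downarrow0}\limsup_N\,[R_N(\eta)+S_N(\eta)+T_N(\eta)]=0\quad\text{almost surely}.\tag{11}$$
From now on we argue for a fixed outcome outside a null set. Along any subsequence with $\limsup\varphi_N\le\varphi$, empirical minimizers eventually exist, and they tend to $x^*$ by Lemma 1.

**Step 2: the extreme constraints.** Let $x_N\to x^*$ in $X$ and $\eta>0$. Uniformly in $v\ge\eta$,
$$-\frac N{t_N}G_N(x_N,-t_Nv)\to D(v).\tag{12}$$
Indeed, at $x^*$ the left side equals $\int d_v\,d\Pi_N$, and replacing $x^*$ by $x_N$ changes it by at most $\|x_N-x^*\|L_N(\eta)$. Applying (12) to empirical minimizers, we obtain
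$$\liminf\varphi_N>\varphi\quad\text{outside }\mathcal D.\tag{13}$$
By Fatou's lemma, $\limsup P\{\varphi_N\le\varphi+\tau_N\}\le p$ for every sequence $\tau_N\to0$. This proves assertion 3.

Assume from now on that $\mathcal D$ occurs. By Proposition 1, $\rho<1$ or $\nu<2$. Choose $v_1\in(a^*,b^*)$. On $[\eta,v_1]$ the function $D$ is bounded away from zero, so (12) gives $G_N(x_N,-t_Nv)<0$ there for large $N$. Moreover,
$$\limsup_N\ t_N^{-1}\max_i(-g(x_N,\xi^i))^+\le a^*<v_1,$$
because $\max_i\Lambda_i/t_N\le1+L_N(1)$ is bounded. So the constraints with $v\ge v_1$ hold as well. Thus $G_N(x_N,u)\le0$ for all $u\le-\eta t_N$ and large $N$.

**Step 3: the remaining constraints.** Fix $\tau>0$. By (11), choose $\eta$ with $\limsup S_N(\eta)<\delta$ and $\limsup T_N(\eta)<\tau$. Put
$$I_N=[-M,M]\ \text{ if }\rho<1,\qquad I_N=[-\eta t_N,M]\ \text{ if }\rho=1.$$
For every sequence $x_N\to x^*$ in $X$ and all large $N$,
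$$G_N(x_N,u)\le0\quad\text{for }u\notin I_N.\tag{14}$$
For $u\le-\eta t_N$ this is Step 2. For $u\ge M$ it follows from (4) and $\Gamma_N\to0$. For $\rho<1$ and $-\eta t_N\le u\le-M$ it follows from (4) and $S_N(\eta)<\delta$.

Furthermore, (7), (11) and the choice of $\eta$ give, for large $N$,
$$\sup_{u\in I_N}|Z_N(x_N,u)+\varepsilon_NW(u)|\le\tau\varepsilon_N,\qquad e_N(x_N)=\varepsilon_N(V+o(1)).\tag{15}$$
If $\rho=1$, we are in case (I), so $W(u)$ is the constant $W$.

**Step 4: the upper bound.** If $\rho=1$, take $\tau<W$, as Proposition 1 permits. Suppose that $\Psi(\varepsilon_N(W-\tau))\to\varphi$, and let $x_N$ attain this value. Lemma 1 gives $x_N\to x^*$. By (15), $G_N(x_N,u)\le0$ on $I_N$. Together with (14), this shows that $x_N$ is feasible for the empirical problem. Consequently,
$$\varphi_N\le\Psi(\varepsilon_N(W-\tau))+\varepsilon_N(V+o(1)).\tag{16}$$

**Step 5: the lower bound.** Consider a subsequence with $\limsup\varphi_N\le\varphi$ and empirical minimizers $x_N\to x^*$. By (15),
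$$G(x_N,u)\le\varepsilon_N(W(u)+\tau),\qquad u\in I_N.$$
If $\rho=1$, this inequality extends to all $u$, since $W>0$. For $u\ge M$ use (4). For $t\ge\eta t_N$, Lemma 1 and (3) give, uniformly in $t$,
$$|G(x_N,-t)|\le o(1)\,Q(\eta t_N)=o(\varepsilon_N).$$
In both cases, along the subsequence,
$$\varphi_N\ge\Psi(\varepsilon_N(W+\tau))+\varepsilon_N(V+o(1)).\tag{17}$$

**Step 6: passage to the limit.** Put $\theta=1$ in assertion 2, and let $\Phi(w)=\lim_{\varepsilon\downarrow0}\varepsilon^{-\theta}(\Psi(\varepsilon w)-\varphi)$. All cluster points of
$$\varepsilon_N^{-\theta}(\varphi_N-\varphi)-1_{\{\theta=1\}}V$$
lie between $\Phi(W+\tau)$ and $\Phi(W-\tau)$. Indeed, (17) applies along any subsequence whose limit is not $+\infty$, and (16) applies whenever $\Phi(W-\tau)<\infty$.

Under A.4, $\Phi(w)=-\lambda_+(w^+)^\theta+\lambda_-(w^-)^\theta$. This function is continuous at $w\ne0$, and $W\ne0$ almost surely. Under A.5, $\Phi=\Psi'(0;\cdot)$ is Lipschitz. Letting $\tau\downarrow0$ and using (13) proves (9) and (10). □

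**Corollary 1.** *Assume the hypotheses of assertion 1 with $\lambda_-<\infty$, or those of assertion 2 with $\theta=1$. Then, for every $t>0$,*
$$P\{N^\gamma|\varphi_N-\varphi|>t\}\to1-p\qquad\text{for }0<\gamma<\theta\gamma_0.$$
*In this range, (2) holds if and only if $\mu\{a>b\}=0$. If the limit law has no atom at zero, the probability tends to one for $\gamma>\theta\gamma_0$.*

*Proof.* Since $\varepsilon_N^\theta=N^{-\theta\gamma_0+o(1)}$, the limit law gives the upper bound $1-p$ and the last assertion. Assertion 3 gives the lower bound. The criterion follows from Proposition 1. □

**Remark 2.** Inequalities (16) and (17) use neither A.4 nor A.5. With infinite variance they show that, on $\mathcal D$, sampling acts like a relaxation of the constraint by the random amount $\varepsilon_NW$. For $\nu<2$ the same large losses determine both $\mathcal D$ and $W$. For $\nu\ge2$ the two are independent.

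## 4. Analysis of the Constraints in the Tail

### 4.1. Approximation

The choice of the interval to which $u$ should be restricted is discussed in [9, Section 4.1]. When $\rho<1$, the following choice removes the defect of the limit law and does not require knowledge of $\nu$.

**Theorem 2.** *Let A.1–A.3 hold with $\rho<1$, and let $k_N\to\infty$, $k_N/N\to0$. Impose the empirical constraints only for $u\ge u_N$, where $u_N$ is the $k_N$-th smallest of the values $Y(\xi^i)$. Then assertions 1 and 2 of Theorem 1 hold for the resulting optimal value, under their respective hypotheses, with $\mathcal D$ replaced by the sure event.*

*Proof.* By the law of large numbers, $u_N\to-\infty$ in probability. Also $P\{u_N<-\eta t_N\}\le NH(\eta t_N)/k_N\to0$. In Step 1 we may therefore arrange that $u_N\to-\infty$ and $u_N/t_N\to0$ almost surely. Assertion 3 of Lemma 1 still applies to the empirical minimizers. For $\rho<1$, Steps 3–6 use $\mathcal D$ only for the constraints with $u\le-\eta t_N$, and these are eventually absent. □

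For $\nu<2$ there is a second modification, which covers $\rho=1$ and needs no expansion of $\psi$. Order statistics of replicated optimal values have been used for chance constraints by Nemirovski and Shapiro [13].

**Theorem 3.** *Let A.1–A.3 hold with $1<\nu<2$, and let $\varphi-\psi(\varepsilon)=O(\varepsilon^\theta)$ as $\varepsilon\downarrow0$, for some $\theta\in(0,1]$. Take $m_N\to\infty$ with $m_N=N^{o(1)}$. Solve the empirical problem on $m_N$ disjoint blocks of size $k=\lfloor N/m_N\rfloor$, and let $\hat\varphi_N$ be the smallest of the optimal values. Then (2) holds for $\hat\varphi_N$ whenever $0<\gamma<\theta(1-1/\nu)$.*

*Proof.* Take $x_N=x^*$ and $\tau<W$ in (14) and (15). We obtain
$$\liminf_kP\{x^*\in X^0_{F^k}\}\ge P(\mathcal D\cap\{W>0\})>0.$$
If $x^*$ is feasible, then $\varphi_k\le\varphi+\Gamma_k$. By Lemma 2, $P\{\varphi_k\le\varphi+tN^{-\gamma}\}$ stays bounded away from zero. The blocks are independent, so $P\{\hat\varphi_N>\varphi+tN^{-\gamma}\}\to0$.

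On the other hand, $\varphi_k\ge\psi(\Gamma_k)-\Gamma_k$. Markov's inequality gives
$$P\{\hat\varphi_N<\varphi-tN^{-\gamma}\}\le m_NP\{\Gamma_k>N^{-\gamma/\theta}/K\}\le N^{\gamma/\theta-\gamma_0+o(1)}\to0.\qquad\square$$

The Lipschitz hypothesis of [9], restricted to $\varepsilon\ge0$, gives $\theta=1$ in Theorem 3.

### 4.2. Crossing for stable portfolios

Consider the problem of [9, Section 4.2]. Here $X$ is the unit simplex in $\mathbb R^s$,
$$g(x,z)=-g_0(x,z)=x^\top z,\qquad Y(z)=y^\top z,\qquad y=(1/s,\dots,1/s).$$
The returns $\xi_i$ are independent with laws $S_\nu(\sigma_i,\beta_i,m_i)$, where $1<\nu<2$, $\sigma_i>0$ and $\beta_i<1$. By [17, Section 1.2],
$$P\{x^\top\xi<-t\}\sim\kappa(x)t^{-\nu},\qquad\kappa(x)=\sum_i\kappa_ix_i^\nu,\tag{18}$$
where $\kappa_i$ is $(1-\beta_i)\sigma_i^\nu$ times a positive constant depending only on $\nu$.

**Theorem 4.** *Suppose that this problem has a unique solution $x^*$ and that $x_i^*\ne1/s$ for all $i$. Then A.1–A.4 hold, $\rho=\kappa(x^*)/\kappa(y)$, and $0<p<1$.*

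1. *If $\rho<1$, then (9) holds with $\theta=1$, finite $\lambda_\pm$ and $\varepsilon_N=\kappa(y)^{1/\nu}N^{1/\nu-1}$. The limit has no atom at zero.*
2. *If $\rho=1$, then*
$$N^{(\nu-1)/\nu^2}(\varphi_N-\varphi)\Rightarrow
\begin{cases}-\lambda K_0\,\kappa(y)^{1/\nu^2}\,W^{1/\nu}&\text{on }\mathcal D,\\+\infty&\text{otherwise.}\end{cases}$$
*Here $K_0=\nu(\nu-1)^{1/\nu}(\kappa(y)\Delta)^{1-1/\nu}$, and $\lambda\ge0$ is the marginal value of the constraint $\kappa(x)\le\kappa(y)$, defined in (21).*
3. *If all $\beta_i=0$ and $\varphi>\min_Xf$, then $\rho=1$ and $\lambda>0$.*

*Proof.* A.1 holds with $\Lambda(z)=1+\|z\|$. Since $y$ is feasible and $y\ne x^*$, uniqueness gives $\Delta>0$. By independence, $\xi$ is regularly varying with limit measure on the coordinate axes. The negative $i$-th half-axis is mapped to the ray through $(x_i^*,1/s,x_i^*)$, and the positive half-axes are mapped into $\{a=b=0\}$. This gives A.3. Some $x_i^*$ exceeds $1/s$, so $0<p<1$ by Proposition 1.

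Every $\bar x$ strictly between $x^*$ and $y$ satisfies
$$G(\bar x,u)<0\ \text{ for all }u,\qquad\kappa(\bar x)<\kappa(y).\tag{19}$$
Indeed, $\xi$ has full support and $x^*,y$ are linearly independent. So $u$ lies strictly between $x^{*\top}\xi$ and $y^\top\xi$ with positive probability, which makes the convexity inequality for $G$ strict. The function $\kappa$ is strictly convex.

*Assertion 1.* Apply Remark 1. On $\mathcal D$ the limit equals $V-\lambda_+W$ or $V-\lambda_-W$. Both are nondegenerate stable variables, because $c-\lambda_\pm(b-a)>0$ on a ray with $x_i^*>1/s$. Thus there is no atom at zero.

*Assertion 2.* We first derive a uniform version of Bergström's expansion [1]. For $w>0$, the characteristic function of $x^\top(\xi-m)$ is $\exp(-\omega_xw^\nu)$. Here $\omega_x\ne0$ is bounded on $X$, and $|\arg\omega_x|\le\pi-\pi\nu/2<\pi/2$. The density at $-t$ is
$$\pi^{-1}\operatorname{Re}\int_0^\infty e^{iwt-\omega_xw^\nu}dw.$$
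Rotate the path through a small fixed positive angle, keeping $\operatorname{Re}(\omega_xw^\nu)>0$, and use $|e^{-z}-1+z|\le|z|^2/2$ for $\operatorname{Re}z\ge0$. The constant term contributes $\operatorname{Re}(i/t)=0$. The linear term contributes a multiple of $t^{-\nu-1}$, whose coefficient is $\nu\kappa(x)$ by (18). The remainder is $O(t^{-2\nu-1})$, uniformly on $X$. Two integrations give
$$\mathsf E(-t-x^\top\xi)^+=\frac{\kappa(x)}{\nu-1}(t+m^\top x)^{1-\nu}+O(t^{1-2\nu}).$$

Put $d(x)=\kappa(x)-\kappa(y)$ and $q=\kappa(y)\Delta$. Since $1-2\nu<-\nu$ and $d(x^*)=0$,
$$G(x,-t)=\frac{d(x)}{\nu-1}t^{1-\nu}-q(x,t)t^{-\nu},$$
where $q(x,t)\to q$ as $x\to x^*$ and $t\to\infty$. Enlarge $M$ and shrink $U$ so that $q(x,t)\ge q/2$ for $x\in U$, $t\ge M$.

On this set, $G(x,-t)>0$ requires $d(x)>0$ and $t\ge(\nu-1)q/(2d(x))$. The latter bound tends to infinity as $x\to x^*$. For constants $d,q'>0$, the function $dt^{1-\nu}/(\nu-1)-q't^{-\nu}$ has its maximum at $t=\nu q'/d$, with value $q'(d/(\nu q'))^\nu/(\nu-1)$. Comparing with $q'$ slightly above and slightly below $q$, we obtain
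$$\sup_{t\ge M}G(x,-t)=(1+o(1))\big(d(x)^+/K_0\big)^\nu,\qquad x\to x^*.\tag{20}$$

Define
$$\chi(d)=\inf\{f(x):x\in U,\ d(x)\le d,\ G(x,u)\le0\text{ for }|u|\le M\},\qquad\lambda=-\chi'(0+).\tag{21}$$
The function $\chi$ is convex and nonincreasing, and $\chi(0)=\varphi$. Taking $\bar x\in U$ in (19) shows that $\chi$ is finite near zero. Hence $0\le\lambda<\infty$.

Fix $\tau\in(0,1)$ and put $d_\varepsilon=K_0\varepsilon^{1/\nu}$. By Lemma 1, minimizers for $\chi((1-\tau)d_\varepsilon)$ tend to $x^*$. By (4) and (20), they belong to $X_F^\varepsilon$ for small $\varepsilon$.

Conversely, minimizers for $\psi(\varepsilon)$ tend to $x^*$, and by (20) they satisfy $d(x)\le(1+\tau)d_\varepsilon$. Moving them a fraction $O(\varepsilon)$ towards $\bar x$ preserves this inequality and restores the constraints on $[-M,M]$. Thus
$$\chi((1+\tau)d_\varepsilon)-O(\varepsilon)\le\psi(\varepsilon)\le\chi((1-\tau)d_\varepsilon).$$
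Letting $\tau\downarrow0$ gives A.4 with $\theta=1/\nu$ and $\lambda_+=\lambda K_0$. Now apply (9).

*Assertion 3.* In the symmetric case $x^\top\xi$ has the law of $m^\top x+\kappa(x)^{1/\nu}S$, with a fixed symmetric stable variable $S$. The expectation $\mathsf E(u-\alpha-\sigma S)^+$ decreases strictly in $\alpha$ and is nondecreasing in $\sigma\ge0$. Therefore $G(x^*,u)<0$ for all $u$, and the constraints on $[-M,M]$ hold near $x^*$.

If $\rho<1$, then (4) would make $x^*$ a local, and hence global, minimizer of the linear function $f$ on $X$. So $\rho=1$. Moving from $x^*$ a small fraction $\alpha$ towards a minimizer of $f$ on $X$ lowers $f$ by $\alpha(\varphi-\min_Xf)$ and raises $\kappa$ by $O(\alpha)$. Hence $\lambda>0$. □

**Example.** Let $s=2$, $\xi_1\sim S_{1.5}(\sigma,0,6)$ and $\xi_2\sim S_{1.5}(1,0,0)$.

The case $\sigma=0.5$ is the pair simulated in [9]. Here $x^*=(1,0)$ and $\rho<1$, and Proposition 1 gives $0<p\le1/2$. With limiting probability at least one half, the error does not tend to zero. On the remaining event its exact order is $N^{-1/3}$.

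For $\sigma=0.9$ we have $\kappa((1,0))>\kappa(y)$, while $\kappa$ decreases at $y$ in the direction of $(1,0)$. Thus $1/2<x_1^*<1$ and assertion 3 applies. The exact order on $\mathcal D$ is now $N^{-2/9}$.

## 5. Conclusion

Under the assumptions of Theorem 1, the bound (2) is replaced by a limit law for the unmodified empirical problem, for every tail index $\nu>1$. Crossing among the largest sample losses decides whether the estimate approaches the true value. When it does, the error is described by a Gaussian or stable perturbation of the original problem.

Light tails and multiple solutions are not treated. Outside $\mathcal D$ we have shown that the error stays away from zero, but we have not identified its law. The modified estimates of Section 4.1 do not cover the case $\rho=1$, $\nu\ge2$.
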